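\documentclass[a4paper,11pt]{article}
\usepackage[parfill]{parskip}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathrm P}
\newcommand{\T}{\mathbb T}
\newcommand{\cb}{\mathcal B}
\newcommand{\ce}{\mathcal E}
\newcommand{\gve}{\varepsilon}
\newcommand{\kb}{\bar\kappa}
\DeclareMathOperator{\loc}{loc}

\title{\sc Reconstructing Networks and their Communities\\ from Coarse Graph Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph distances in a sparse random network on $n$ vertices are of order $\log n$, and for a typical pair of vertices the leading term does not depend on their communities. We show that the leading terms of all the distances together nevertheless determine nearly the whole network. Given the distances in the giant component of a sparse block model with adversarial errors of size $o(\log n)$, a polynomial time algorithm rebuilds the $2$-core up to $o(n)$ edges and a local renaming of the vertices. Distances among $o(n)$ well spread vertices are enough. As a consequence, communities can be detected down to the Kesten--Stigum threshold from distances with errors as large as $\gve\log n$. We also show that the order $o(\log n)$ is optimal for reconstruction and that the renaming cannot be avoided. The reconstruction theorem is deterministic, and it also covers degree-corrected models and graphs of large girth.
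\end{abstract}

\section{Introduction}

Bhattacharyya and Bickel \cite{BB14,BB15} proposed to find the communities of a sparse network from its matrix $\mathbf D$ of graph distances. Their premise is that community structure is present in the large scale geometry of the network, that is, in $\mathbf D/\log n$ up to terms tending to zero. They hoped that this remains true down to the phase transition predicted in \cite{DKMZ}, now called the Kesten--Stigum threshold.

For typical entries of $\mathbf D$ the premise fails. Almost all connected pairs are at distance $(1+o(1))\log n/\log\lambda$ whatever their labels, where $\lambda$ is the top eigenvalue of the mean offspring matrix \cite[Theorem 3.14]{BJR}. The label dependent limits of \cite{BB14} are derived under the condition that $\lambda$ is smaller than the diagonal entries of that matrix, which cannot hold. So $\mathbf D/\log n$ is within $o(n)$ of a constant matrix in Frobenius norm.

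We show that the premise is correct when the approximation holds in every entry. Suppose each distance is reported with an arbitrary error of size at most $r$, where $r$ may be far larger than the length of an edge. There are two questions.
\begin{itemize}
\item \textbf{Algorithmic Goal:} Rebuild the network and its communities from such data in polynomial time.
\item \textbf{Theoretical Goal:} Find how large $r$ can be, and whether the errors move the detection threshold.
\end{itemize}

\subsection{Algorithms}

The closest earlier methods need distances that are accurate at the scale of one edge.
\begin{enumerate}
\item \emph{Detection from the graph.} The threshold was attained in \cite{Ma,MNS18,BLM}. It can still be attained after a small fraction of the edges has been changed \cite{BMR,DDNS}. These methods take an adjacency matrix as input.
\item \emph{Detection from exact distances.} Stephan and Massouli\'e \cite{SM} and Abbe, Boix-Adser\`a, Ralli and Sandon \cite{ABRS} attain the threshold with the indicator matrices of $\{\mathbf D_{uv}=\ell\}$ and $\{\mathbf D_{uv}\le\ell\}$, where $\ell\approx c\log n$. Bounded errors in $\mathbf D$ can already change most of the non-zero entries of these matrices.
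\item \emph{Reconstruction of random graphs.} Exact distance queries are studied in \cite{MZ,KZ}. Anandkumar, Hassidim and Kelner \cite{AHK} obtain sublinear edit distance from measurements among about $n^{5/6}$ random vertices, using quartet tests that resolve single edges.
\item \emph{Reconstruction under adversarial errors.} A tree can be recovered from its leaf distances when the errors are below half of its shortest edge, and this is sharp \cite{At}. The metric graph reconstruction of \cite{Aan} likewise needs edges that are longer than the errors.
\end{enumerate}

\subsection{Theoretical Goal}

The size of the errors separates three regimes.
\begin{itemize}
\item[(a)] If $r<1/2$, rounding gives the exact distances.
\item[(b)] If $r$ exceeds the diameter, which is $O(\log n)$, the reported matrix may be constant.
\item[(c)] In between, the data show the coarse shape of the network but need not identify its edges.
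\end{itemize}
For trees, reconstruction fails as soon as regime (c) begins. Take a complete binary tree of even depth. Form a second tree in which each vertex at an even level is joined to its four grandchildren by disjoint paths of length two. The trees differ in a positive fraction of their edges, but the distances between even level vertices differ by at most $2$. Sparse random graphs are locally trees, so one might expect the same obstruction for them.

\subsection{Contributions and Outline of the Paper}

We prove that there is no such obstruction. With errors $r=o(\log n)$, the $2$-core of a sparse inhomogeneous random graph can be rebuilt up to $o(n)$ edges in polynomial time (Theorem \ref{thm_rec}). For small $\gve$, errors of size $\gve\log n$ leave detection possible down to the Kesten--Stigum threshold (Theorem \ref{thm_ks}). To our knowledge, neither statement was known for any unbounded $r$.

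The rebuilt graph is a copy whose vertices are located only up to $O(r)$, and communities are recovered on this copy. Theorem \ref{thm_low} shows that this is unavoidable: as soon as $r\to\infty$, no method can label the originally named vertices better than chance. It also shows that reconstruction up to $o(n)$ edges fails at $r=\gve\log n$.

The algorithm packs as many local cuts as possible under the reported distances. Its ingredients have precedents. A tree metric is a sum of cuts \cite{Bu}. The exact lengths of all loops determine a marked graph without leaves \cite{CM}, and ratios of loop lengths control Lipschitz maps between such graphs \cite{FM}. The measure on paths in our analysis is a geodesic current in the sense of \cite{Ka}, and minimum cuts were used for Whitehead minimization in \cite{RVW}. We do not need the results of these papers.

Section \ref{sec_prel} fixes the model and quotes the results we use. Section \ref{sec_algo} gives the algorithm and Section \ref{sec_theory} its analysis. Section \ref{sec_appl} contains consequences, Section \ref{sec_con} lists what remains open, and the Appendix proves the branching process estimates.

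\section{Preliminaries}
\label{sec_prel}

We write $d$ for graph distance and $B(v,t)$ for the ball of radius $t$ around $v$. An event holds \emph{whp} if its probability tends to one.

\subsection{Model for Community Detection}

We use the inhomogeneous random graph $G_n$ of \cite{BJR}. Its vertices have independent types $\sigma_1,\dots,\sigma_n$ with law $\mu$ on a separable metric space. Given the types, each edge $uv$ is present independently with probability $\kappa(\sigma_u,\sigma_v)/n$. The kernel $\kappa$ is fixed, symmetric and a.e.\ continuous. Let $T_\kappa f(x)=\int\kappa(x,y)f(y)\,d\mu(y)$. We always assume
\begin{itemize}
\item[(C1)] $\inf\kappa>0$, and $\kappa\le\kb$ for a known constant $\kb$;
\item[(C2)] $\lambda\equiv\|T_\kappa\|>1$.
\end{itemize}

\begin{definition}
A \textbf{stochastic block model} has finitely many types, called labels, with probabilities $\pi_i>0$. It is \textbf{balanced} if $\sum_j\kappa(i,j)\pi_j=\lambda$ for all $i$. We then write $\lambda_2$ for an eigenvalue of $T_\kappa$ of second largest modulus. The \textbf{two-block model} has equally likely labels $\pm1$, with $\kappa=a$ within blocks and $\kappa=b$ between them, where $a>b>0$.
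\end{definition}

The Kesten--Stigum condition is $\lambda_2^2>\lambda$. For two blocks it reads $(a-b)^2>2(a+b)$. The Erd\H os--R\'enyi graph $G(n,\lambda/n)$ is the balanced model with one block.

\subsection{Coarse Graph Distance}

Let $G$ be a finite connected graph. In the random model, $G$ is the giant component of $G_n$.

\begin{definition}
Let $r\ge1$ be an integer. An \textbf{$r$-sketch} of $G$ consists of a set $X$ of vertices, such that every vertex is within distance $r$ of $X$, and a symmetric integer matrix $\Delta$ with
\[
|\Delta(u,v)-d(u,v)|\le r\qquad\text{for all }u,v\in X.
\]
\end{definition}

The observer sees $\Delta$, with its rows in any order. The sketch may be chosen with knowledge of the graph and the labels. One may take $X=V(G)$. One may also take $|X|\le 1+n/(r+1)$, by using the root and every $(r+1)$-st level of a spanning tree.

The \emph{core} $K$ of $G$ is its largest subgraph of minimum degree at least $2$. The rest of $G$ consists of \emph{pendant trees}, that is, trees attached to the remainder of the graph by one edge. Shallow pendant trees need not appear in a sketch, so our target is $K$. A \emph{branch vertex} has degree at least $3$ in $K$. If there is one, the edges of $K$ split into \emph{threads}: paths, possibly closed, which run between branch vertices through vertices of degree $2$ in $K$. The length of a thread $P$ is $\ell(P)$.

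\begin{definition}
An \textbf{estimate} is a graph $H$ with a map $\loc:V(H)\to X$. A \textbf{located embedding} of a subgraph $F\subset K$ is an injective homomorphism $\phi:F\to H$ with $d(v,\loc\phi(v))\le6r$ for all $v\in V(F)$. The \textbf{loss} of the estimate is the minimum, over all $F$ and $\phi$, of
\[
|E(K)\setminus E(F)|+|E(H)\setminus\phi(E(F))|.
\]
\end{definition}

In particular, the loss bounds the edit distance between $H$ and $K$ up to isomorphism.

\subsection{Multi-type Branching Process}

Let $\cb$ be the branching process whose root has a type with law $\mu$, and in which the children of a particle of type $x$ form a Poisson process of intensity $\kappa(x,y)\,d\mu(y)$. Let $\rho(x)$ be the survival probability from type $x$.

\begin{theorem}[{\cite[Sections 3 and 6]{BJR}, \cite[Chapter 3]{vdH}}]
\label{thm_known}
Under (C1) and (C2) the following hold.
\begin{itemize}
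\item[(i)] $\rho=1-e^{-T_\kappa\rho}$ and $\int\rho\,d\mu>0$. Hence $\inf\rho>0$.
\item[(ii)] For fixed $t$, the empirical distribution of the rooted balls $B(v,t)$ of $G_n$ converges in probability to the law of the first $t$ generations of $\cb$. This holds jointly with membership of the giant component, which corresponds to survival. In a block model it holds jointly with the labels.
\item[(iii)] In a block model, the giant component has diameter $O(\log n)$ whp.
\end{itemize}
\end{theorem}

In a balanced model $\rho$ is constant and $\cb$ is a Poisson$(\lambda)$ tree. Given its shape, the labels are \emph{broadcast}: a child of a vertex with label $i$ has label $j$ with probability $\kappa(i,j)\pi_j/\lambda$.

\subsection{Known Results for Stochastic Block Model}

\begin{theorem}
\label{thm_robust}
For a balanced model with $\lambda_2^2>\lambda$ there are $\delta_0,c_0>0$ with the following properties.
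\begin{itemize}
\item[(i)] \textup{(Banks, Mohanty and Raghavendra \cite[Theorem 2.2]{BMR})} There is a polynomial time test between the model and $G(n,\lambda/n)$ which, whp under either law, is correct on every graph that differs from the sample in at most $\delta_0n$ edges.
\item[(ii)] \textup{(Ding, d'Orsi, Nasser and Steurer \cite[Theorem 1.1]{DDNS})} In the two-block model there is a polynomial time estimator $\hat x\in\{\pm1\}^n$ such that $\E\min_{G^\circ}|\langle\sigma,\hat x(G^\circ)\rangle|\ge c_0n$ for large $n$. The minimum is over the graphs that differ from $G_n$ in at most $\delta_0n$ edges.
\end{itemize}
\end{theorem}

If $(a-b)^2<2(a+b)$, both tasks are impossible in the two-block model even when $G_n$ is observed \cite{MNS15}.

\section{Algorithm}
\label{sec_algo}

The input is an $r$-sketch, the number $r$, and an integer $L\ge1000r$.

\begin{enumerate}
\item For $x\in X$ let $R(x)=\{u\in X:6r\le\Delta(x,u)\le2L\}$. Link $u,v\in R(x)$ if
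\[
\Delta(x,u)+\Delta(x,v)-\Delta(u,v)\ge6r.
\]
A \emph{sector} at $x$ is a connected component of this link graph that contains some $u$ with $\Delta(x,u)\ge L/2$. A \emph{cut} with centre $x$ is a partition of the sectors at $x$ into two non-empty groups. The unions of the groups are its \emph{sides}. It \emph{separates} two points if they lie in different sides.

\item Find an optimal solution $w$, with support of polynomial size, of the linear program
\begin{equation}
\label{eq_lp}
\max_{w\ge0}\ \sum_{C}w_C\qquad\text{subject to}\qquad\sum_{C\text{ separates }u,v}w_C\le\Delta(u,v)+r\quad(u,v\in X).
\end{equation}
Here $C$ runs over all cuts with all centres.

\item An \emph{orientation} $h=(x,A)$ of a cut is a choice of one side $A$, and $\bar h$ is the other orientation. Write $(x,A)\perp(x',A')$ if $\Delta(x,x')\le50r$ and no $u\in A\cap A'$ has $\min\{\Delta(x,u),\Delta(x',u)\}\ge L/2$. Two cuts whose centres satisfy $\Delta(x,x')\le50r$ are \emph{equivalent} if they have orientations with $h\perp\bar h'$ and $\bar h\perp h'$. They \emph{cross} if they have no orientations with $h\perp h'$.

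\item Group the cuts of positive weight by the transitive closure of equivalence. Keep one cut from each class, and let its \emph{length} be the total weight of the class rounded to the nearest integer. The kept cuts of positive length are called \emph{arcs}.

\item While two arcs cross, delete both.

\item Draw for each remaining arc a path of its length, and name the two endpoints by its two orientations. Glue the endpoints $h,h'$ of different arcs if $h\perp h'$, their centres satisfy $\Delta\le15r$, and the pair is not blocked. An orientation $g$ of a third remaining arc \emph{blocks} the pair if its centre is within $\Delta$-distance $30r$ of both centres, $h\perp\bar g$ and $g\perp h'$.

\item Remove loops, repeated edges and isolated vertices, and output the resulting graph $H$. Locate each vertex at the centre of an arc whose path contains it.
\end{enumerate}

We make two observations.
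\begin{itemize}
\item[(a)] The algorithm runs in polynomial time. The dual of \eqref{eq_lp} has a variable $y_{uv}\ge0$ for each pair, and requires the pairs separated by each cut to have total weight at least $1$. For a fixed centre, finding a violated constraint is a global minimum cut problem on the sectors. The ellipsoid method therefore solves \eqref{eq_lp} as required in Step 2 \cite[Chapter 6]{GLS}.
\item[(b)] The quantity in Step 1 estimates twice the length of the common part of the geodesics from $x$ to $u$ and to $v$. It says nothing about how the sectors are joined within distance $r$ of $x$. That is decided by \eqref{eq_lp}, for all centres at once.
\end{itemize}

\section{Theory}
\label{sec_theory}

The analysis has two parts.
\begin{itemize}
\item[I.] The algorithm rebuilds the core. We prove this for a fixed graph and then for the random model.
\item[II.] The rebuilt core is enough for community detection, and the form of these results cannot be improved.
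\end{itemize}

\subsection{Results of Part I}

Call a vertex $x$ \emph{good} if it satisfies the two conditions below, and \emph{bad} otherwise.
\begin{itemize}
\item[(G1)] $B(x,10L)$ induces a tree.
\item[(G2)] $B(x,60r)$ meets no pendant tree with more than $L/4$ vertices.
\end{itemize}
Let $\beta(x)$ be the number of edges inside $B(x,61r)$ if (G1) holds, and inside $B(x,3L)$ otherwise. Put $\beta=\sum_{x\text{ bad}}\beta(x)$. Let $\ell_{>r}$ be the total length of the threads longer than $r$.

\begin{theorem}
\label{thm_det}
Let $G$ be a finite connected graph whose core $K$ has $m$ edges and at least one branch vertex. Let $L\ge1000r$ and
\[
\ce=\frac rL\,m+L\beta+\ell_{>r}.
\]
For every $r$-sketch there is a set $Y$ of $O(\ce)$ branch vertices such that the union $F$ of the threads with no endpoint in $Y$ has a located embedding $\phi$ in the output $H$, and
\[
|E(H)\setminus\phi(E(F))|\le2|E(K)\setminus E(F)|+O(\ce).
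\]
The implied constants are absolute.
\end{theorem}

In the random model we always take
\begin{equation}
\label{eq_L}
L=\left\lfloor\frac{\log n}{100\log(2\kb)}\right\rfloor.
\end{equation}
An $r$-sketch is also an $r'$-sketch for $r'\ge r$, so we may assume that $r\to\infty$.

\begin{theorem}
\label{thm_rec}
Under (C1) and (C2) there are $\gve_0,C>0$ with the following property. Fix $0<\gve\le\gve_0$ and let $r\to\infty$ with $r\le\gve\log n$. Then whp, for all $r$-sketches of the giant component simultaneously, the algorithm has loss at most
\[
C\,\gve\log^2(1/\gve)\,n.
\]
In particular, if $r=o(\log n)$, the loss is $o(n)$ whp.
\end{theorem}

\subsubsection{Sketch of Analysis of Part I}

Each edge of $K$ gives a cut, so the value of \eqref{eq_lp} is at least about $m$. Now average the constraints over the endpoints of a stationary non-backtracking walk of length $L$. A given cut can be crossed at almost any of the $L$ steps, while the error $r$ is paid only once. This bounds the total weight by $(1+O(r/L))m$. A cut that does not come from an edge is crossed more often than an edge, by a fixed factor. Such cuts therefore carry little weight in an optimal solution. A finite tree has no stationary non-backtracking walk, which is why the example in the Introduction escapes the argument.

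\subsection{Results of Part II}

Below, $F$ and $\phi$ are those of Theorem \ref{thm_det}. They depend only on $G$ and the sketch.

\begin{theorem}
\label{thm_ks}
For every balanced block model with $\lambda_2^2>\lambda$ there are $\gve,c>0$ such that the following hold for $r=\lfloor\gve\log n\rfloor$, however the $r$-sketch is chosen.
\begin{itemize}
\item[(i)] A randomized polynomial time test, given the sketch, decides correctly whp between the model and $G(n,\lambda/n)$.
\item[(ii)] In the two-block model, a randomized polynomial time algorithm finds labels $\hat\sigma:V(H)\to\{\pm1\}$ such that, for large $n$,
\[
\E\Big|\sum_{v\in V(F)}\hat\sigma_{\phi(v)}\sigma_v\Big|\ge cn.
\]
\end{itemize}
\end{theorem}

The algorithms may depend on $n$ and on the parameters of the model. For two blocks, the threshold for detection from distances with errors $o(\log n)$ is thus exactly the threshold for detection from the graph.

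\begin{theorem}
\label{thm_low}
There are random $r$-sketches with $X=V(G)$ that have the following properties.
\begin{itemize}
\item[(i)] In the two-block model, if $r\to\infty$, every estimator $\hat\sigma:X\to\{\pm1\}$ based on the sketch satisfies $\E|\sum_{u\in X}\hat\sigma_u\sigma_u|=o(n)$.
\item[(ii)] In any block model, if $\gve>0$ is small enough and $r=\lfloor\gve\log n\rfloor$, every estimate based on the sketch has loss at least $e^{-C/\gve}n$ with probability at least $1/2-o(1)$. Here $C$ depends only on the model.
\end{itemize}
\end{theorem}

\subsubsection{Sketch of Proof of Part II}

In a balanced model the shapes of the pendant trees and small components do not depend on the labels. We can therefore simulate them, and turn $H$ into a graph close to a full sample of the model. Theorem \ref{thm_robust} applies to that graph. For the lower bounds we shuffle vertex names within small cells, or rewire a sparse set of edges.

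\subsection{Results on Cuts}

Fix $G$ and a sketch as in Theorem \ref{thm_det}. Let $\T$ be the universal covering tree of $G$. A \emph{line} is an unoriented doubly infinite path in $\T$. The union $\T_K$ of the lines is the universal cover of $K$, and it has the same ends as $\T$. A \emph{branch} at a vertex of $\T_K$ is the set of ends reached through one of its edges in $\T_K$.

For a good vertex $x$ we choose a lift and identify $B(x,10L)$ with the ball around it. Any two points of $B(x,3L)$ are then joined by a unique geodesic of $G$, which is their path in $\T$. A \emph{cone of depth $t$} at $x$ consists of the vertices and ends whose path from $x$ passes through a given vertex at distance $t$ from $x$.

\begin{lemma}
\label{lm_sector}
Let $x\in X$ be good.
\begin{itemize}
\item[(a)] Each sector lies in one cone of depth $r+1$.
\item[(b)] If a cone of depth $5r$ contains an end, then it meets $R(x)$, and all its points in $R(x)$ belong to one sector.
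\item[(c)] If $u\in R(x)$, $\Delta(x,u)\ge L/2$ and $1\le t\le60r$, then the cone of depth $t$ containing $u$ contains an end.
\end{itemize}
\end{lemma}
\begin{proof}
Points of $R(x)$ are at distance between $5r$ and $2L+r$ from $x$. If the paths from $x$ to $u$ and $v$ share $s$ edges, the quantity in Step 1 is within $3r$ of $2s$. So linked points have $s\ge3r/2>r$, which gives (a), and points with $s\ge5r$ are linked.

For (b), follow the ray to the end for $L$ steps and take $u\in X$ within distance $r$ of the vertex reached. This point lies in the cone and has $|\Delta(x,u)-L|\le2r$. So its component is a sector.

The cone in (c) has more than $L/2-61r>L/4$ vertices. If it were finite, it would project isomorphically onto a pendant tree of $G$, contrary to (G2).
\end{proof}

By (b), a cut with a good centre colours the ends of $\T$ in two colours, and every cone of depth $5r$ is monochromatic. By (c), both colours occur. For an orientation $h$, let $\partial h$ be the set of ends on the chosen side.

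The cut is \emph{true} if its colour classes are the two sides of an edge of $\T_K$, and \emph{false} otherwise. Two edges give the same partition of the ends exactly when they lie on the same lifted thread. A true cut therefore \emph{represents} a unique thread of $K$.

\begin{lemma}
\label{lm_compare}
\begin{itemize}
\item[(a)] The centre of a true cut is within distance $5r$ of the lifted thread that gives its colouring.
\item[(b)] Let $h,h'$ have good centres $x,x'$ with $\Delta(x,x')\le50r$, and lift $x'$ into the ball around $x$. Then $h\perp h'$ if and only if $\partial h\cap\partial h'=\emptyset$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Suppose an edge $e$ of the thread lies inside a cone of depth $5r$. The cone is monochromatic and contains all ends on one side of $e$, so it contains no other ends. The edge entering the cone thus gives the same partition as $e$, and lies on the same thread.

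(b) Write $h=(x,A)$ and $h'=(x',A')$. Since $d(x,x')\le51r$, each cone of depth $56r$ at $x$ lies in one cone of depth $5r$ at $x$ and in one cone of depth $5r$ at $x'$. If $\xi\in\partial h\cap\partial h'$, take $u\in X$ within distance $r$ of the $L$-th vertex of the ray from $x$ to $\xi$. Both $\Delta(x,u)$ and $\Delta(x',u)$ are within $53r$ of $L$, and $u$ shares a cone of depth $56r$ with $\xi$. So $u\in A\cap A'$, and $h\perp h'$ fails.

Conversely, let $u\in A\cap A'$ with $\Delta(x,u)\ge L/2$. Its cone of depth $56r$ contains an end by Lemma \ref{lm_sector}(c), and this end lies in $\partial h\cap\partial h'$.
\end{proof}

We next define the stationary walk. Put $\eta=1/20$. Let $q_e\in[1-\eta,1+\eta]$ be weights on the edges of $K$ that take a constant value $q_P$ on each thread $P$. For distinct edges $e,f$ at a vertex of degree $k\ge3$ in $K$, let $\bar q_{ef}$ be the average weight of the other $k-2$ edges there, and set
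\[
t(e,f)=\frac{q_e+q_f-\bar q_{ef}}{k-1}.
\]
At a vertex of degree $2$ set $t(e,f)=q_e$. For $k\ge 3$ we have $\sum_{f\ne e}\bar q_{ef}=\sum_{f\ne e}q_f$. So at every vertex
\begin{equation}
\label{eq_turn}
t(e,f)=t(f,e),\qquad\sum_{f\ne e}t(e,f)=q_e,\qquad t(e,f)\ge\frac{1-3\eta}{k-1}.
\end{equation}
Give a non-backtracking walk $\gamma=(e_1,\dots,e_j)$ in $K$, and each of its lifts, the weight
\[
\nu(\gamma)=q_{e_1}\prod_{i<j}\frac{t(e_i,e_{i+1})}{q_{e_i}}.
\]
By \eqref{eq_turn} this weight is unchanged by reversal, and it is the sum of the weights of the one-step extensions at either end. Hence there is a measure $\nu$ on lines that gives mass $\nu(\gamma)$ to the lines containing a lifted walk $\gamma$. For a cut $C$ with a good centre, let $\nu(C)$ be the mass of the \emph{bichromatic} lines, those whose two ends have different colours.

\begin{lemma}
\label{lm_gap}
If $C$ represents $P$, then $\nu(C)=q_P$. If $C$ is false, then $\nu(C)\ge\frac43(1-3\eta)\ge1+\eta$.
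\end{lemma}
\begin{proof}
For a true cut, the bichromatic lines are the lines through one lifted edge of $P$. Let $C$ be false. Call an edge of $\T_K$ \emph{mixed} if both colours occur on each of its sides. Cones of depth $5r$ are monochromatic, so there are finitely many mixed edges.

\emph{Case 1: no edge is mixed.} Start anywhere in $\T_K$, and step into a branch containing both colours as long as there is one. The branch behind us is always monochromatic, so we never backtrack. We cannot move outwards inside a cone of depth $5r$, so we stop. At the last vertex all $k$ branches are monochromatic, say $j$ of one colour and $k-j$ of the other. As $C$ is false, $2\le j\le k-2$. By \eqref{eq_turn},
\[
\nu(C)\ge(1-3\eta)\frac{j(k-j)}{k-1}\ge(1-3\eta)\frac{2(k-2)}{k-1}\ge\frac43(1-3\eta).
\]

\emph{Case 2: some edge is mixed.} Let $y,z$ be two leaves of one component of the forest of mixed edges. Let $y$ have degree $k$ in $\T_K$ and mixed edge $e$. The other $k-1$ edges at $y$ are not mixed, so their branches are monochromatic. Say $j$ are red and $j'$ are blue. Since $e$ is mixed, $j,j'\ge1$. Hence $k\ge3$ and $jj'\ge k-2$.

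For a line that passes from an edge $f$ at $y$ into $e$, the conditional probability $p$ that the end beyond $e$ is red does not depend on $f$. So the bichromatic lines through $y$ have mass at least
\[
\frac{1-3\eta}{k-1}\big(jj'+j(1-p)+j'p\big)\ge1-3\eta.
\]
Those that avoid $e$ have mass at least $(1-3\eta)(k-2)/(k-1)\ge(1-3\eta)/2$. The same bounds hold at $z$, and a line through $z$ that avoids its mixed edge does not contain $y$. Hence $\nu(C)\ge\frac32(1-3\eta)$.
\end{proof}

Let $w$ be the solution found in Step 2. Write $w(P)$ for the total weight of the cuts representing $P$. Write $w_{\rm f}$ for the weight of the false cuts and $w_{\rm b}$ for the weight of the cuts with bad centres.

\begin{lemma}
\label{lm_lp}
We have $w_{\rm b}\le5L\beta$ and
\[
\sum_P|w(P)-\ell(P)|+w_{\rm f}\le460\,\frac rL\,m+120L\beta.
\]
\end{lemma}
\begin{proof}
\emph{Bad centres.} A bad centre $x$ has at most $\beta(x)$ sectors. Indeed $R(x)\subset B(x,3L)\setminus\{x\}$, and under (G1) the points of $R(x)$ in one cone of depth $5r$ are linked. Choose a point $u_i$ in each sector. Every cut at $x$ separates $u_1$ from some $u_i$, and $\Delta(u_1,u_i)+r\le5L$. So the constraints give $w_{\rm b}\le5L\beta$.

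\emph{A feasible solution.} For each edge $e$ of $K$ choose $x_e\in X$ within distance $r$ of an endpoint. This vertex is bad for at most $\beta$ edges. If it is good, each sector at $x_e$ lies on one side of $e$, and both sides contain sectors, by Lemma \ref{lm_sector}(a) and (b). This defines a cut $C_e$. It separates $u,v$ only if $e$ lies on the unique geodesic between them. So at most $d(u,v)\le\Delta(u,v)+r$ of these cuts separate $u,v$, and putting one unit of weight on $C_e$ for each such $e$ is feasible. By optimality of $w$,
\begin{equation}
\label{eq_primal}
\sum_Pw(P)+w_{\rm f}\ge m-\beta-w_{\rm b}\ge m-6L\beta.
\end{equation}

\emph{Averaging the constraints.} Assign to each vertex a nearest point of $X$. For an unoriented non-backtracking walk $\gamma$ of length $L$ in $K$, let $u_\gamma,v_\gamma$ be the points assigned to its endpoints. Then $\Delta(u_\gamma,v_\gamma)+r\le L+4r$. The weights of these walks add up to $Z=\sum_Pq_P\ell(P)$. We claim that for every cut $C$ with a good centre $x$,
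\begin{equation}
\label{eq_count}
\sum_{\gamma:\ C\text{ separates }u_\gamma,v_\gamma}\nu(\gamma)\ge(L-16r)\,\nu(C).
\end{equation}
The vertex of a bichromatic line that is closest to $x$ is at distance less than $5r$ from $x$. For $8r\le i\le L-8r$, take the segment of the line that runs from this vertex $i$ steps towards the red end and $L-i$ steps towards the blue end. Its endpoints lie on the rays from $x$ to the two ends, at distance between $8r$ and $L$ from $x$. The points assigned to them thus lie in $R(x)$, in the same cones of depth $5r$ as the ends. So $C$ separates these points.

For each $i$, the segments obtained have total weight at least $\nu(C)$. A segment determines $i$, through its closest vertex to $x$ and the colours of the cones containing its endpoints. Distinct segments project to distinct walks in $K$, by (G1). Summing over $i$ proves \eqref{eq_count}.

Multiply the constraint for $u_\gamma,v_\gamma$ by $\nu(\gamma)$ and sum over $\gamma$. By \eqref{eq_count} and Lemma \ref{lm_gap},
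\[
\sum_Pq_Pw(P)+(1+\eta)w_{\rm f}\le\frac{L+4r}{L-16r}\,Z\le\sum_Pq_P\ell(P)+23\,\frac rL\,m.
\]
Now choose $q_P=1+\eta\,\mathrm{sign}(w(P)-\ell(P))$. The inequality becomes
\[
\eta\Big(\sum_P|w(P)-\ell(P)|+w_{\rm f}\Big)\le23\,\frac rL\,m+m-\sum_Pw(P)-w_{\rm f},
\]
and \eqref{eq_primal} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm_det}}

Call a thread \emph{regular} if its length is at most $r$ and all vertices within distance $60r$ of it are good. The other threads have total length at most $\ell_{>r}+\beta$.

\emph{Merging.} Let $P$ be regular. The cuts representing $P$ have centres within $11r$ of each other, and they are pairwise equivalent, by Lemma \ref{lm_compare}. A cut equivalent to one of them has its centre within $56r$ of $P$. So that centre is good, and the cut represents $P$ too. Thus, if $w(P)>0$, the cuts of positive weight representing $P$ form one class in Step 4.

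By Lemma \ref{lm_lp}, all other classes have total weight $O(\ce)$. Call their arcs \emph{spurious}. An arc comes from a class of weight at least $1/2$, and its length is at most twice that weight. So the number and the total length of the spurious arcs are $O(\ce)$.

\emph{Deleting.} Any two edges of a tree have a pair of disjoint sides, so the arcs of regular threads do not cross each other. Each deletion in Step 5 therefore removes a spurious arc. Call a thread $P$ \emph{recovered} if it is regular, $|w(P)-\ell(P)|<1/2$, and its arc survives Step 5. By Lemma \ref{lm_lp}, all but $O(\ce)$ threads are recovered. The arc of a recovered thread has the correct length.

A \emph{hub} of a cut with a good centre is a vertex of $\T_K$ whose branches are all monochromatic, with each colour on at least two of them. Only false cuts have hubs. A cut has at most one, since the branch at one hub that leads to another would contain both colours. Let $Y$ consist of the endpoints of the threads that are not recovered, and the projections of the hubs of arcs. Then $|Y|=O(\ce)$.

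\emph{Gluing.} Let $y\notin Y$ be a branch vertex, and work in the ball around a lift of $y$. Let $P_1,\dots,P_k$ be the threads at $y$ and $E_1,\dots,E_k$ the corresponding branches. Orient the arc of $P_i$ as $h_i$, with $\partial h_i=E_i$. Its centre is within $6r$ of $y$. We show that $h_1,\dots,h_k$ are glued to each other and to nothing else. We first prove the following.

\begin{quote}
$(*)$ For any other remaining arc with centre within $37r$ of $y$, one colour class is a proper subset of some $E_j$.
\end{quote}

The centre of such an arc is good and is within $\Delta$-distance $44r$ of the centre of each $h_j$. The arc does not cross $h_j$, so $E_j$ or its complement is monochromatic, by Lemma \ref{lm_compare}(b). If no complement is monochromatic, then $y$ is a hub, which is excluded. So one colour class is contained in some $E_j$. It is not equal to $E_j$, for then the arc would belong to the class of $P_j$. This proves $(*)$.

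For $i\ne j$ we have $h_i\perp h_j$, and their centres satisfy $\Delta\le13r$. A blocking arc would have its centre within $37r$ of $y$, with $E_i$ in one colour class and $E_j$ in the other. This is impossible for the arc of a third thread $P_l$. By $(*)$ it is impossible for any other arc. So $h_i$ and $h_j$ are glued.

Now let $h'\notin\{h_1,\dots,h_k\}$ be a candidate for gluing to $h_i$. Its centre is within $22r$ of $y$, and $\partial h'\cap E_i=\emptyset$. This rules out $h'=\bar h_j$ for $j\ne i$, so $(*)$ applies to the arc of $h'$. The class $\partial\bar h'$ contains $E_i$, so we must have $\partial h'\subset E_j$ for some $j\ne i$. The centre of $h_j$ is within $\Delta$-distance $29r$ of the centres of $h_i$ and $h'$. Since $h_i\perp h_j$ and $\bar h_j\perp h'$, the pair is blocked by $\bar h_j$.

\emph{The embedding.} Send each branch vertex $y$ of $F$ to the vertex $\{h_1,\dots,h_k\}$ of $H$, and each thread of $F$ to the path of its arc. This map $\phi$ is an injective homomorphism. It is located, by Lemma \ref{lm_compare}(a). The other edges of $H$ come from spurious arcs or from regular threads outside $F$. Their number is at most
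\[
O(\ce)+2\sum_{P\not\subset F}w(P)\le O(\ce)+2|E(K)\setminus E(F)|,
\]
by Lemma \ref{lm_lp}. \qed

\subsection{Branching Process Results}

Call a set of vertices of $G_n$ \emph{thin} if it induces a tree and at most two edges leave it. Let $U_k$ be the sum of the sizes of the thin sets with at least $k$ vertices.

\begin{lemma}
\label{lm_bp}
There are $c,C>0$ such that, for $k$ fixed or tending to infinity, whp
\begin{itemize}
\item[(a)] $|B(v,t)|\le18(2\kb)^t\log n$ for all $v$ and $t$;
\item[(b)] at most $n^{1/4}$ vertices violate (G1), with $L$ as in \eqref{eq_L};
\item[(c)] $U_k\le Cne^{-ck}$ and $\sum_v\deg(v)\mathbf 1\{\deg(v)>k\}\le Cne^{-ck}$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendices A1 and A2.
\end{proof}

Pendant trees are thin. So is the interior of a thread together with the trees attached to it. In particular, the threads longer than $k$ have total length at most $2U_k$.

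A directed edge of $G$ starts an infinite non-backtracking walk unless it enters a pendant tree. A vertex lies in $K$ when it has at least two such directions, and their number is its degree in $K$. If we ask only for a walk of length $k+1$, the answer changes for at most $U_k$ directed edges. By Lemma \ref{lm_bp}(c), the convergence in Theorem \ref{thm_known}(ii) therefore also holds jointly with membership of $K$ and degrees in $K$. In $\cb$, the core corresponds to the union of the doubly infinite paths. In particular, $K$ has branch vertices whp.

\subsection{Proof of Theorem \ref{thm_rec}}

By Lemma \ref{lm_bp}(a) and (b), the vertices violating (G1) contribute at most $n^{0.3}$ to $\beta$. A vertex violating (G2) is within $60r$ of one of at most $U_{\lfloor L/4\rfloor}$ vertices. So whp
\[
\beta\le n^{0.3}+O\big(ne^{-cL/4}(2\kb)^{121r}\log^3n\big).
\]
For small $\gve_0$ this gives $L\beta=o(n)$, and also $L\ge1000r$. Moreover $\ell_{>r}\le2U_r=o(n)$ and $m\le\kb n$ whp. Hence $\ce=O(\gve n)$.

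A thread outside $F$ is longer than $k$, or ends at a vertex of degree above $k$, or is one of at most $k|Y|$ threads of length at most $k$. Thus, for fixed $k$, whp and for every sketch,
\[
|E(K)\setminus E(F)|=O\big(ke^{-ck}n+k^2\gve n\big).
\]
Take $k=\lceil c^{-1}\log(1/\gve)\rceil$ and apply Theorem \ref{thm_det}. The stated bound on the loss is attained by the pair $F,\phi$ of that theorem. \qed

\subsection{Proof of Theorem \ref{thm_ks}}

We complete $H$ to a graph $\tilde G$ as follows. At every vertex of $H$, root an independent Galton--Watson tree with offspring law Poisson$(\lambda(1-\rho))$. This is the law of $\cb$ conditioned on extinction, and it is subcritical. Add the tree components of an independent copy of $G(n,\lambda/n)$. Add or delete isolated vertices to reach $n$ vertices, and number the vertices uniformly at random. The construction uses only $H$, $n$ and $\lambda$.

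For the analysis we give $\tilde G$ labels $\tilde\sigma$. Set $\tilde\sigma_{\phi(v)}=\sigma_v$ for $v\in V(F)$, and give the rest of $H$ a fixed label. Broadcast these labels into the attached trees. Label each added component by an independent broadcast from a root label with law $\pi$.

\begin{lemma}
\label{lm_complete}
Consider a balanced model and a small fixed $\delta>0$. Suppose that whp the pair $F,\phi$ misses at most $\delta n$ edges of $K$ and $H$. Then $(\tilde G,\tilde\sigma)$ can be coupled with a sample of the model so that whp they differ in $O(\delta n)$ edges and labels.
\end{lemma}
\begin{proof}
For $v\in V(K)$ let $\tau_v$ be the labelled rooted tree formed by $v$ and the pendant trees attached to it. Let $\tilde\tau_v$ be the labelled tree rooted at $\phi(v)$ if $v\in V(F)$. Otherwise let it be a fresh tree, generated in the same way from the root label $\sigma_v$. Given $G_n$, $\sigma$ and the sketch, the $\tilde\tau_v$ are independent, with a law that depends only on $\sigma_v$.

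In $\cb$, the children of the root with finite progeny are independent of those with infinite progeny. Together with the root they form a Poisson$(\lambda(1-\rho))$ tree with broadcast labels. So, among the core vertices with a given label, the empirical laws of the $\tau_v$ and of the $\tilde\tau_v$ have the same limit. Choose a label preserving permutation $\psi$ of $V(K)$ uniformly among those that maximize the number of $v$ with $\tau_{\psi(v)}\cong\tilde\tau_v$. Then whp only $o(n)$ vertices are mismatched. Their trees have total size $o(n)$, by Lemma \ref{lm_bp}(c) and because the $\tilde\tau_v$ have finite mean size.

Form $G'$ from $G_n$ by moving the tree $\tau_{\psi(v)}$ to $v$, for all $v$. The $\tilde\tau_v$ are exchangeable within each label class, so $\psi$ is uniform given $(G_n,\sigma)$. Moving the trees preserves the core and the number of edges between each pair of labels. It therefore preserves the probability of the labelled graph, and $(G',\sigma)$ is again a sample of the model.

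By Theorem \ref{thm_known}(ii), the components of $G'$ outside the giant can be matched to isomorphic labelled components of $\tilde G$, apart from $o(n)$ vertices and edges. Only $O(\delta n)$ vertices of $K$ and $H$ lie outside $F$ and $\phi(F)$. By the law of large numbers, their trees have total size $O(\delta n)$ whp. Hence the two labelled graphs have a common part that misses $O(\delta n)$ vertices and edges of each. There are $(e^{-\lambda}+o(1))n$ isolated vertices, so the adjustment to $n$ vertices is possible for small $\delta$.

Extend the matching to a bijection of the vertex sets, and use it to transfer the numbering of $\tilde G$ to $G'$. This numbering is uniform and independent of everything else, so the law of $(G',\sigma)$ does not change.
\end{proof}

By Theorem \ref{thm_rec} we can make $\delta$ as small as we wish by decreasing $\gve$. The construction of $\tilde G$ from the sketch is the same under both hypotheses. So part (i) follows by applying the test of Theorem \ref{thm_robust}(i) to $\tilde G$.

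For part (ii), let $\hat x=\hat x(\tilde G)$. We restrict the expectations below to the event in the hypothesis of Lemma \ref{lm_complete}, on which $|V(H)|\le2n$. For small $\delta$, Theorem \ref{thm_robust}(ii) and the lemma give $\E|\langle\tilde\sigma,\hat x\rangle|\ge3c_0n/4$. Put $\theta=(a-b)/(a+b)$. For $y\in V(H)$ let $s_y$ be the size of the tree rooted at $y$, and let
\[
z_y=\sum_{v\text{ in the tree at }y}\theta^{\,\mathrm{depth}(v)}\,\hat x_v,\qquad\text{so that }|z_y|\le s_y.
\]
Condition on everything except the broadcasts, which the algorithm never sees. Then $\langle\tilde\sigma,\hat x\rangle$ has mean $\sum_yz_y\tilde\sigma_y$. Its variance is at most the sum of the squared sizes of the added trees, which has expectation $o(n^2)$. So $\E|\sum_yz_y\tilde\sigma_y|\ge c_0n/2$ for large $n$.

Choose $k$, independently of $\delta$, with $\E[s_y\mathbf 1\{s_y>k\}]\le c_0/8$. Let $\hat\sigma_y$ be a random sign with mean $z_y\mathbf 1\{s_y\le k\}/k$. By Jensen's inequality, $\E|\sum_y\hat\sigma_y\tilde\sigma_y|\ge c_0n/(4k)$. The vertices outside $\phi(F)$ contribute at most $2\delta n$. Taking $\delta\le c_0/(16k)$ proves (ii). \qed

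\subsection{Proof of Theorem \ref{thm_low}}

\subsubsection{Proof of part (i)}

Fix $t$ and put $p=t^{-1/2}$. Make each vertex a seed independently with probability $p$. A vertex within distance $t$ of a seed joins the \emph{cell} of a nearest seed, with ties broken at random. Every other vertex is a cell by itself. Let $\psi$ be uniform among the permutations that preserve every cell, and report $\Delta(u,v)=d(\psi u,\psi v)$. This is a $4t$-sketch.

Condition on the cells and on the pullbacks of the graph and the labels by $\psi$. These determine $\Delta$. The joint law of the graph, labels and cells is invariant under renaming the vertices, so $\psi$ is still uniform under this conditioning. Thus the labels are shuffled uniformly and independently within the cells.

Let $\bar\sigma_u$ be the average label in the cell of $u$. The sum $\sum_{u\in X}\hat\sigma_u\sigma_u$ has conditional mean $\sum_{u\in X}\hat\sigma_u\bar\sigma_u$. Its conditional variance is at most the sum of the squared cell sizes, which is $o(n^2)$ whp by Lemma \ref{lm_bp}(a). Since $\sum\bar\sigma_u^2=\sum\sigma_u\bar\sigma_u$, the Cauchy--Schwarz inequality gives
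\[
\frac1n\E\Big|\sum_{u\in X}\hat\sigma_u\sigma_u\Big|\le\Big(\frac1n\E\sum_{u\in X}\sigma_u\bar\sigma_u\Big)^{1/2}+o(1).
\]
Given the shape of $\cb$, labels at distance $j$ have correlation $\theta^j$. By Theorem \ref{thm_known}(ii), for all $j$ and $k$ the limit of the term in parentheses is at most
\[
(1-p)^t+kp+\frac{1+\lambda+\dots+\lambda^j}{k}+\theta^j.
\]
The first two terms bound the probabilities that a surviving root has no seed within distance $t$, and that it belongs to a seeded cell with at most $k$ vertices. The last two bound the average correlation within a larger cell. Let $t$, then $k$, then $j$ tend to infinity. The result follows by taking $t=t_n\le r/4$ to grow slowly enough. \qed

\subsubsection{Proof of part (ii)}

\emph{Two graphs with a common sketch.} Mark each vertex independently with probability $p\le1/2$. A \emph{site} is an edge $xy$ whose endpoints are marked, have the same label and have degree $3$, and whose four other neighbours are distinct and unmarked. Form $G_n'$ by redistributing these neighbours at each site, two to $x$ and two to $y$, uniformly and independently. This preserves the set of sites, the vertex sets of the components and the probability of the marked labelled graph. So $(G_n,G_n')$ is an exchangeable pair. We use primes for the giant component, core and distance of $G_n'$.

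Contracting all sites turns $G$ and $G'$ into the same graph, with distance $d_0$. By Theorem \ref{thm_known}(iii), a $d_0$-geodesic lifts in either graph to a path of length at most $C_1\log n$. The expected number of paths of at most this length with at least $r$ marked vertices is at most
\[
n\sum_{j\le C_1\log n}\kb^{\,j}2^{j+1}p^r.
\]
This is $o(1)$ for $p=e^{-C_2/\gve}$ with $C_2$ large. So whp $d$ and $d'$ both lie between $d_0$ and $d_0+r$. On the event $\max|d-d'|\le r$, report $d$ or $d'$ according to a fair coin. Otherwise report $d$. By exchangeability, it is enough to show that whp no estimate has loss below $\delta n$ for both graphs, where $\delta$ is a small constant multiple of $p^2$.

\emph{No estimate fits both.} Suppose one does. Composing the two embeddings gives a subgraph $F\subset K$ missing at most $2\delta n$ edges, and an injective homomorphism $\psi:F\to G'$ with $d'(v,\psi v)\le13r$. Let $F^\circ$ be the core of $F$. Deleting leaves and isolated vertices does not decrease the number of edges minus the number of vertices. Hence
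\[
\sum_{v\in V(K)}(\deg_Kv-2)-\sum_{v\in V(F^\circ)}(\deg_{F^\circ}v-2)\le4\delta n.
\]
So all but $4\delta n$ branch vertices of $K$ keep their full degree in $F^\circ$.

Consider the sites $xy$ at which the two other neighbours $v_1,v_2$ of $x$ in $G$ satisfy the following conditions. They are branch vertices of $K$ and have no marked neighbour except $x$. In $G'$ they are attached to different endpoints of the site. Their balls of radius $100r$ induce trees in both graphs. Treat the marks as part of the labels. Local convergence and Lemma \ref{lm_bp}(b) then show that whp there are at least $c_1p^2n$ such sites, for some $c_1>0$. The pairs $\{v_1,v_2\}$ are disjoint. So if $4\delta<c_1p^2$, there is a site at which both vertices keep their full degree in $F^\circ$.

Take three paths of length $20r$ in $F^\circ$ that leave $v_1$ by different edges, and let $u_1,u_2,u_3$ be their endpoints. Contracting the sites and expanding them again turns these into three paths of $G'$ that meet only in $v_1$. So the $u_i$ lie in three different directions from $v_1$ in its ball in $G'$, at distance at least $19r$. The $\psi u_i$ lie in the same three directions, so their median is $v_1$. But $\psi$ maps the three paths to three paths in this ball that meet only in $\psi v_1$. So the median is also $\psi v_1$.

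Thus $\psi v_1=v_1$, and likewise $\psi v_2=v_2$. The path $v_1xv_2$ lies in $F$, so $d'(v_1,v_2)\le2$. By the choice of the site, $d'(v_1,v_2)=3$. This is a contradiction. \qed

\section{Application}
\label{sec_appl}

\subsection{Graphs of Large Girth}

Two graphs are within Gromov--Hausdorff distance $r$ if some correspondence between their vertex sets changes all distances by at most $2r$.

\begin{corollary}
\label{cor_girth}
Let $G_1,G_2$ be finite connected graphs of girth at least $g$, with all degrees between $3$ and $M$.
\begin{itemize}
\item[(i)] If $L=\lfloor(g-2)/20\rfloor\ge1000r$, the algorithm rebuilds $G_1$ from any $r$-sketch with loss $O(Mr/g)\,|E(G_1)|$.
\item[(ii)] If $G_1$ and $G_2$ are within Gromov--Hausdorff distance $r$, they have a common subgraph that misses only $O(Mr/g)\,(|E(G_1)|+|E(G_2)|)$ of their edges.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), apply Theorem \ref{thm_det} with $\beta=\ell_{>r}=0$. For (ii), let $X$ be a maximal set of vertices of $G_1$ with pairwise distances above $2r$. The correspondence carries $X$ injectively into $G_2$, and the $G_1$-distances on $X$ form a $4r$-sketch of both graphs. By (i), both are close to the same output $H$. If $L<4000r$, the bound is trivial.
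\end{proof}

\subsection{Random Networks}

Theorem \ref{thm_rec} covers supercritical degree-corrected block models \cite{KN} with positive connection rates and with weights bounded away from zero and infinity. Admissible data include distances rounded to multiples of $r$. In a block model they also include all approximations within a factor $1+o(1)$, since the diameter is $O(\log n)$. The next statement says that communities change the large scale geometry itself.

\begin{corollary}
For a balanced model with $\lambda_2^2>\lambda$ there is $\gve>0$ such that, under any coupling with $G(n,\lambda/n)$, the two giant components are whp at Gromov--Hausdorff distance at least $\gve\log n$.
\end{corollary}
\begin{proof}
When they are closer than this, they have a common $4\lceil\gve\log n\rceil$-sketch, as in Corollary \ref{cor_girth}. On that sketch, with the same random bits, the test of Theorem \ref{thm_ks}(i) is wrong for one of the two graphs. For small $\gve$ this has probability $o(1)$.
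\end{proof}

\section{Conclusion}
\label{sec_con}

The matrix $\mathbf D/\log n$, known up to $o(1)$ in every entry, determines the core of a sparse network up to $o(n)$ edges. It reveals communities down to the Kesten--Stigum threshold, in polynomial time. It does not reveal which named vertex belongs to which community.

The results are asymptotic. The constants have not been optimized, and we make no claim about networks of practical size. For errors $\gve\log n$ we place the optimal loss per vertex between $e^{-C/\gve}$ and $C\gve\log^2(1/\gve)$, and its true order is open. So are the largest $\gve$ that allows detection in a given model, and the case of growing average degree.

\section*{Appendix: Branching Process Results}

\subsection*{A1. Proof of Lemma \ref{lm_bp}(a) and (b)}

We may regard $G_n$ as a subgraph of $G(n,\kb/n)$, where $\kb\ge\lambda>1$. In the larger graph let $S_t$ be the number of vertices at distance $t$ from $v$. Given the exploration up to distance $t$, the variable $S_{t+1}$ is dominated by a binomial variable with mean $\kb S_t$. By Chernoff's bound it exceeds $2\kb\max\{S_t,9\log n\}$ with probability at most $n^{-3}$. A union bound over $v$ and $t\le n$ gives $S_t\le9(2\kb)^t\log n$ for all $v$ and $t$ whp. Summing over the spheres proves (a).

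If $x$ violates (G1), it is the starting point of a path, possibly of length zero, that ends on a cycle, with $i\le20L+1$ edges in all. This subgraph has $i$ vertices. The expected number of such subgraphs is at most $\sum_{i\le20L+1}i\kb^{\,i}=O(n^{1/5}\log^2n)$. Markov's inequality gives (b).

\subsection*{A2. Proof of Lemma \ref{lm_bp}(c)}

\emph{Finite trees.} Since $\inf\rho>0$, the number
\[
z=\inf_x\frac{1-\rho(x)/2}{\sqrt{1-\rho(x)}}
\]
exceeds $1$. Let $f_t(x)$ be the expectation of $z^{|\cb|}$ on the event that generation $t$ is empty, for a root of type $x$. Then $f_0=0$ and $f_{t+1}=z\exp(-T_\kappa(1-f_t))$. If $f_t\le1-\rho/2$, then
\[
f_{t+1}\le ze^{-T_\kappa\rho/2}=z\sqrt{1-\rho}\le1-\rho/2.
\]
By induction $f_t\le1$ for all $t$. So $\Pr(|\cb|=j)\le z^{-j}$.

\emph{Thin sets with $j\le\sqrt n$ vertices.} Let $N_j$ be the number of thin sets of size $j$. Fix $j$ vertices with types $x_1,\dots,x_j$, and put $\Lambda=\sum_iT_\kappa1(x_i)\le\kb j$. The other vertices are joined to this set independently. Each is joined to it with probability at most $\kb j/n$, and is not joined with probability at most $1-\Lambda/n+\kb^2j^2/n^2$. So the probability that at most two edges leave the set is $O(j^2e^{-\Lambda})$. Summing over the trees $\tau$ on $\{1,\dots,j\}$,
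\[
\E N_j\le O(j^2)\,\frac n{j!}\sum_\tau\int e^{-\Lambda}\prod_{il\in E(\tau)}\kappa(x_i,x_l)\,d\mu^{\otimes j}=O(jn)\,\Pr(|\cb|=j)=O(jnz^{-j}).
\]

\emph{Larger thin sets.} By (a), whp all degrees are at most $M=O(\log n)$. From a thin set of size $j\ge2$ remove the inner endpoint of a leaving edge, or any vertex if no edge leaves. The remaining components are thin, and one of them has at least $(j-1)/M$ vertices. By repeating this, we see that a thin set with more than $\sqrt n$ vertices contains one whose size is between $n^{1/3}$ and $\sqrt n$. By the bound on $\E N_j$, whp there is no such set.

For $k\to\infty$, the bound on $U_k=\sum_{j\ge k}jN_j$ now follows from Markov's inequality, for any $c<\log z$. For fixed $j$, Theorem \ref{thm_known}(ii) shows that $N_j/n$ converges in probability to a constant. That constant is $O(jz^{-j})$ by Fatou's lemma. Combining this with Markov's inequality for the terms with large $j$ gives the bound for fixed $k$.

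The sum over degrees is treated in the same way. Each degree is dominated by a binomial variable with mean $\kb$, and the proportion of vertices of any fixed degree converges in probability. \qed

\end{document}
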